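# Quantum Property Estimation with Unlimited Memory and a Narrow Quantum Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for estimating many observables from copies of an unknown state usually cap the receiver's quantum memory. We ask whether it is enough to cap the *link* between that memory and each copy. Our receiver has an unlimited quantum computer, but reaches each copy through an interaction of rank at most $K=2^b$.

We prove a lower-bound rule in which the memory dimension does not appear. For one-way links, the source profile of Tao and Shen, restricted to projectors, determines the copy complexity of every Pauli family up to logarithms. Interaction saves at most a square root, and this saving occurs.

With arbitrary interaction, all Paulis in dimension $D$ cost $\widetilde\Theta(D/(K\epsilon^2))$ copies. At constant accuracy, the quadratic Majorana observables on $n$ modes cost $\widetilde\Theta(n/b)$, and their cross correlations between two laboratories cost $\widetilde\Theta(n^2/b^2)$. The fermionic bounds rest on a new edge-isoperimetric inequality for arbitrary subspaces of Fock space.

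## 1 Introduction

A basic task in quantum learning is to estimate the means $\operatorname{Tr}(\rho G_j)$ of known observables from independent copies of $\rho$ [Aar18, HKP20]. Joint measurements can make this task exponentially cheaper [CCHL21], so it matters which physical resource the saving requires.

Tao and Shen [TS26a] study a receiver that keeps one $K$-dimensional register coherent throughout the experiment. They charge each copy a budget $\zeta(K)+(2K-2)\beta$. The profile $\zeta(K)$ measures how much of the observables survives a rank-$K$ compression of one copy. The second term counts directions in the register.

The profile refers to a single copy and says nothing about storage. This suggests a question. *Do the lower bounds survive if the register may exchange information with an unlimited quantum computer between copies? And is there a task whose cost the profile gives exactly?* The setting is that of sensors joined to a large processor by thin quantum channels.

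Two things change in this setting. The processor can accumulate quantum information from every copy and measure it all at the end, so arguments based on its dimension fail. It can also send stored amplitude back toward the source, where it interferes with new signal. We show that the second effect can improve the cost from $\epsilon^{-2}$ to $\epsilon^{-1}$, so a valid rule has to account for it.

Our contributions are as follows.

- **A rule with no memory term.** We bound the copy complexity using only the rank of the link. The bounds of [TS26a] for logarithmic-weight Paulis and Majorana cross correlations survive unlimited memory, up to logarithms.
- **An operational meaning for the profile.** Restricted to projectors, it characterizes one-way links for every Pauli family, rank and accuracy, up to logarithms.
- **Matching trade-offs with interaction.** We determine the cost of the complete Pauli family, of quadratic Majorana observables and of two-laboratory cross correlations. The last two results hold at constant accuracy for links of up to $n$ qubits.
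- **A fermionic isoperimetric inequality.** The Majorana operators preserve only $O(\log k\log n)$ directions of any $k$-dimensional subspace, in the sense of Theorem 2.6.

Section 2 states the results, and Section 3 explains the ideas. Sections 4 and 5 cover related work and preliminaries. Sections 6–9 contain the proofs, and Section 10 lists the cases that remain open.

## 2 Main results

Let $G_1,\dots,G_M$ be traceless Hermitian reflections on $\mathbb C^D$. For every $\rho$, the receiver must estimate all their means to error $0<\epsilon\le1/8$ with probability at least $2/3$.

Copies are processed one at a time by adaptively chosen instruments, and a final measurement produces the estimates. Memories and outcome sets are finite but arbitrarily large. Tildes hide powers of $\log(M/\epsilon)$.

### 2.1 A general lower bound with unlimited memory

**Definition 2.1 (Link rank).** An instrument with Kraus operators $M_a:\mathcal H\otimes\mathbb C^D\to\mathcal H'$ has *link rank at most $K$* if
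$$M_a=M_a(I\otimes\Pi_a)$$
for projectors $\Pi_a$ of rank at most $K$.

It is *one-way* if $M_{(y,x)}=C_y\otimes J_{y,x}$. Here $\{C_y\}$ is an instrument on the memory, and each $\{J_{y,x}\}_x$ is an instrument from $\mathbb C^D$ to $\mathbb C^K$.

We write $N^{\leftrightarrow}$ and $N^{\to}$ for the least numbers of copies in the general and one-way models.

A sensor that exchanges $b$ qubits and any amount of classical information with the receiver has link rank at most $2^b$. A register of dimension $K_0$ that shuttles between the source and an unlimited computer has link rank at most $K_0^2$. Section 5.1 checks both facts.

**Definition 2.2 (Three profiles).** Fix a prior $p$ on the observables, and let $\mathbb E_j$ denote the average under $p$. With $\Pi$ ranging over nonzero projectors of rank at most $K$, set
$$
\zeta^\flat(K)=\sup_\Pi\ \mathbb E_j\frac{\operatorname{Tr}(\Pi G_j\Pi G_j)}{\operatorname{Tr}\Pi},
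\qquad
\eta(K)=\sup_{\Pi,\ \phi=\Pi\phi,\ \|\phi\|=1}\mathbb E_j\|\Pi G_j\phi\|^2,
$$
$$
\zeta(K)=\sup_{T\succeq0,\ \operatorname{Tr}T^2=1,\ \operatorname{rank}T\le K}\mathbb E_j\operatorname{Tr}(TG_jTG_j).
$$

The profile $\zeta$ comes from [TS26a] and $\eta$ from [TS26b]. We call $\zeta^\flat$ the *flat profile*.

**Theorem 2.3 (Link lower bounds).** For every prior, with $c=1/5200$,
$$
N^{\leftrightarrow}\ge c\max\left\{\frac1{\epsilon^2\eta(K)},\ \frac1{(\epsilon^2\zeta(K))^{2/3}},\ \frac1{(\epsilon^2\zeta^\flat(K))^{1/2}}\right\},
\qquad
N^{\to}\ge\frac{c}{\epsilon^2\zeta^\flat(K)}.
$$

All four bounds follow from a single rule, Theorem 6.2.

### 2.2 Pauli families

**Theorem 2.4 (The flat profile is the one-way cost).** For any family of nonidentity Pauli strings, let $\xi=\min_p\zeta^\flat(K)$. Then
$$
\frac{c}{\epsilon^2\xi}\le N^{\to}\le O\!\left(\frac{\log^2(M/\epsilon)}{\epsilon^2\xi}\right).
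$$
Consequently $N^{\leftrightarrow}\le N^{\to}\le\widetilde O\big((N^{\leftrightarrow})^2\big)$.

**Corollary 2.5 (Two Pauli benchmarks).**

1. For all $D^2-1$ Paulis and $1\le K\le D$, both $N^{\leftrightarrow}$ and $N^{\to}$ are $\widetilde\Theta(D/(K\epsilon^2))$.
2. For the strings of weight $w=\lceil\log_2n\rceil$ on $n$ qubits and $K\le n^{O(1)}$, both are $\widetilde\Theta(3^w/\epsilon^2)$.

### 2.3 Majorana observables and cross correlations

Let $c_1,\dots,c_L$ be the Majorana operators on $L/2$ modes.

**Theorem 2.6 (Fermionic edge isoperimetry).** Put $\Lambda_L(k)=1+96\ln(2k)\ln(36L)$. Every projector $\Pi$ of rank $k$ satisfies
$$
\frac1k\sum_{r=1}^L\operatorname{Tr}(\Pi c_r\Pi c_r)\le\Lambda_L(k).
$$
Moreover, all Hermitian $k\times k$ matrices $Y_r$ satisfy
$$
\Big\|\sum_rY_r\otimes c_r\Big\|_{\rm op}^2\le\Lambda_L(k)\,\Big\|\sum_rY_r^2\Big\|_{\rm op}.
$$

Fixing all but $\log_2k$ modes gives the value $2\log_2k$ in the first inequality, so it is sharp up to a factor $O(\log L)$.

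Flatness is essential. On $n$ modes, let $T$ have eigenvalue $2^{-1/2}$ on the vacuum and $(2n)^{-1/2}$ on the one-particle states. Then $\sum_r\operatorname{Tr}(Tc_rTc_r)=2\sqrt n$. Hence the theorem cannot follow from a bound on $\zeta$.

**Theorem 2.7 (Majorana monomials).** Fix $d\ge1$ and request all Hermitian Majorana monomials of degree $d$ on $n\ge8$ modes. Let $K=2^b$ with $d\log_2(2n)\le b\le n$.

1. For every $\epsilon$, $\;N^{\to}=\widetilde\Theta\big((n/b)^{\lceil d/2\rceil}\epsilon^{-2}\big)$.
2. For $d=2$,
$$N^{\leftrightarrow}=\widetilde\Omega\!\left(\frac{n}{b\epsilon^2+\sqrt b\,\epsilon}\right).$$
Thus $N^{\leftrightarrow}=\widetilde\Theta(n/(b\epsilon^2))$ whenever $\epsilon=\Omega(b^{-1/2})$.
3. For $d=1$ and $b\le(\log n)^{O(1)}$, $\;N^{\leftrightarrow}=\widetilde\Theta(\sqrt n/\epsilon+1/\epsilon^2)$.

For $\epsilon\ge n^{-1/2}$, parts 1 and 3 show that the square in Theorem 2.4 is attained.

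The *cross correlations* of two $n$-mode systems are the $\binom{2n}2^2$ products $G_e\otimes G'_f$ of their quadratic Majorana observables. The joint state may be entangled. We say there are *two laboratories* if every $\Pi_a$ is a tensor product of two projectors of rank at most $K$. This is the case when each system has its own sensor and link.

**Theorem 2.8 (Cross correlations).** Let $K=2^b$. In parts 1 and 2, assume $4\log_2(2n)\le b\le n$.

1. With two laboratories,
$$\widetilde\Omega\!\left(\frac{n^2}{b^2\epsilon}\right)\le N^{\leftrightarrow}\le\widetilde O\!\left(\frac{n^2}{b^2\epsilon^2}\right).$$
2. With one sensor holding both systems, $N^{\to}=\widetilde\Theta(n^2/(b^2\epsilon^2))$ and $N^{\leftrightarrow}=\widetilde\Omega((n/b)^{3/2}/\epsilon)$.
3. With one sensor and $K\le n$, $\;N^{\leftrightarrow}=\widetilde\Theta(n^2/\epsilon^2)$.

Part 3 covers the register of dimension $\lfloor\sqrt n\rfloor$ in [TS26a], now backed by unlimited memory.

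## 3 Proof ideas

### 3.1 Two ways to pay for a copy

Purify every copy of the maximally mixed state. Given the outcome, the purifying system of a copy lies in a $K$-dimensional subspace, however large the memory is. On that subspace we write $G_j=A_j+Z_j+Z_j^*$ with $A_j$ Hermitian.

For fixed $j$, the operators $A_j$ from different rounds commute. We absorb them into a bounded likelihood weight on the purifying systems, at a cost quadratic in $\epsilon$.

We pay for $Z_j$ with the inverse-loss identity of [TS26a]. This also costs a quadratic amount, except for the component that resembles a change in the incoming memory. That component costs a linear amount. Orthogonality of the observables often makes it small.

### 3.2 Isoperimetry from an entropy flow

Entangle a subspace of Fock space with a small ancilla, and flip the sign of each Majorana at unit rate. The ancilla's conditional entropy can rise by only $O(\log k)$.

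Anticommutation makes a Majorana's correlation with the ancilla contribute to this rise, whatever its correlations with the other modes. We prove this for one resolvent, and use analyticity to pass to the entropy.

A minimax argument then turns the inequality into approximate annihilation operators for an arbitrary subspace. Expanding monomials in these operators gives the splittings we need.

## 4 Related work

**Bounded memory.** Memory trade-offs for Pauli estimation appear in [CCHL21, CGY24]. The closest results are those of Tao and Shen. Their structural rule [TS26a] is followed by sharp logarithmic factors for small registers [TS26b], and by low-weight Pauli bounds for $o(n)$ memory qubits [TS26c]. The last of these also has a term linear in $\epsilon$. All three use the dimension of the entire memory. Identity (2) below is from [TS26a]. The likelihood weight and the splitting replace its count of memory directions.

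**Communication constraints and metrology.** Classical inference from compressed samples is studied in [ACT20]. Limited quantum communication has been considered for inner-product estimation [AS24] and state certification [DSW26]. The separation into a shot-noise term and a coherent term is familiar from channel metrology [FI08, DM14].

Our one-way protocol extends the Pauli-twirled measurements and minimax argument of [CGY24] to quantum messages, which we decode using [JHL26]. Our interactive protocol uses weakly coupled pointers, as in [Sin25], and phase doubling [Kit95].

**Isoperimetric and Khintchine inequalities.** For subspaces spanned by Fock basis states, the first part of Theorem 2.6 follows from Harper's inequality on the cube [Har64]. The second part is an operator-norm analogue, for Clifford generators, of the noncommutative Khintchine inequality [LP91]. The corresponding bound for $q$-Gaussians [BS94] diverges at the fermionic point $q=-1$. Our proof starts from Petz's resolvent proof of data processing [Pet86], whose remainder was studied in [CV20].

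| Family | Link | Copies | Accuracy |
|---|---|---|---|
| Any Pauli family | one-way | $\widetilde\Theta(1/(\epsilon^2\xi))$ | all |
| All Paulis | interactive | $\widetilde\Theta(D/(K\epsilon^2))$ | all |
| Degree-$d$ Majoranas | one-way | $\widetilde\Theta((n/b)^{\lceil d/2\rceil}/\epsilon^2)$ | all |
| Linear Majoranas | interactive, polylogarithmic $b$ | $\widetilde\Theta(\sqrt n/\epsilon+1/\epsilon^2)$ | all |
| Quadratic Majoranas | interactive | $\widetilde\Theta(n/(b\epsilon^2))$ | $\epsilon=\Omega(b^{-1/2})$ |
| Cross correlations | interactive, two laboratories | $\widetilde\Theta(n^2/b^2)$ | constant |

*Table 1. Matching bounds with unlimited receiver memory.*

## 5 Preliminaries

### 5.1 Protocols of small link rank

Suppose a sensor, initially unentangled with the receiver, exchanges $b$ qubits with it. Record all Kraus indices, and measure whatever remains at the sensor. Fix the transcript and expand each transmitted qubit in a basis. The Kraus operator becomes $\sum_{i\le2^b}C_i\otimes\langle\phi_i|$, so we may take $\Pi_a$ to project onto the span of the $\phi_i$.

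Similarly, an operator $\mathbb C^{K_0}\otimes\mathbb C^D\to\mathbb C^{K_0}$ consists of $K_0^2$ row vectors on $\mathbb C^D$. Operations on the memory alone do not enlarge their span.

### 5.2 Purifying the experiment

We may assume that the initial memory state $\Psi_0$ is pure. From now on, an outcome $a$ includes the whole preceding history. For each round, define an isometry that creates a new $D$-dimensional *reference*:
$$
Vu=D^{-1/2}\bigoplus_a\sum_iM_a(u\otimes|i\rangle)\otimes|i\rangle .
$$
Then $\Psi_t=V_t\Psi_{t-1}$ purifies the run on $I/D$. All other operators below are block diagonal in the history.

Matrices act on references through their transposes. Transposition preserves the profiles and the Majorana relations, so we suppress it. Direct substitution gives three facts.

- **(P1)** $V^*OV=(\operatorname{Tr}O/D)I$ for any fixed matrix $O$ on the new reference.
- **(P2)** Let $T$ act on the record and memory. Its pull-back through one round with source $(I+\theta G)/D$ is $V^*T(I+\theta G)V$.
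- **(P3)** The block $v_a$ of $v=Vu$ satisfies $\Pi_av_a=v_a$, with $\Pi_a$ acting on the new reference.

If the $O_i$ are trace-orthogonal Hermitian reflections, (P1) says that the isometries $O_iV$ have orthogonal ranges. Therefore
$$
\sum_i\|V^*O_iy\|^2\le\|y\|^2\qquad\text{for every vector }y. \tag{1}
$$

### 5.3 Two imported theorems

**Dimension-free shadow tomography** [JHL26, Theorem 1.2]. In any finite dimension, $O(\log^2m)$ copies suffice to estimate the means of $m\ge2$ effects to error $1/10$ with probability $2/3$.

**Multiplicativity** [Kin02]. For every $q\ge1$, the maximal output Schatten $q$-norm is multiplicative over tensor powers of a unital qubit channel.

## 6 Lower bounds with unlimited quantum memory

### 6.1 The splitting rule

**Definition 6.1.** A *splitting* for round $t$ assigns to each $j$ and $a$ two matrices $A_{j,a}=A_{j,a}^*$ and $Z_{j,a}$ on the new reference, such that
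$$\Pi_a(G_j-A_{j,a}-Z_{j,a}-Z_{j,a}^*)\Pi_a=0 .$$
Write $A_j,Z_j$ for their direct sums over $a$, and put $V=V_t$ and $v=\Psi_t$. The splitting has *cost* $(\alpha,\kappa)$ if
$$
\mathbb E_j\big(\|A_jv\|^2+\|Z_jv\|^2\big)\le\alpha,\qquad \mathbb E_j\|V^*Z_jv\|^2\le\kappa^2 .
$$

**Theorem 6.2 (Splitting rule).** If every round of a successful $N$-copy protocol has a splitting of cost $(\alpha,\kappa)$, then
$$N\ge\frac1{2600(\epsilon^2\alpha+\epsilon\kappa)}.$$

*Proof.* Put $\theta=3\epsilon\le1/2$. Let $E$ be the final effect for the event $\max_i|\widehat\mu_i|>\epsilon$. Its probability is at most $1/3$ on $I/D$ and at least $2/3$ on each $(I+\theta G_j)/D$. Fix $j$ and drop it from the notation.

*The potential.* Let $R=I+\theta G$ act on the newest reference. Define
$$T_N=I-E/2,\qquad T_{t-1}=V_t^*T_tRV_t,\qquad X_t=T_t^{-1}.$$
By (P1) and (P2), we have $I\preceq X_t\preceq2I$ and $\langle\Psi_0,T_0\Psi_0\rangle\le2/3$.

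Next define weights on the references. Set $W_0=I$. Obtain $W_t$ by clipping the spectrum of $W_{t-1}(I+\theta A)$ to $[0,2]$, where $A$ belongs to round $t$. The two factors act on different references, so their product is Hermitian. Each $W_t$ commutes with $X_t$. Put
$$\Phi_t=\big\langle\Psi_t,\big(W_tX_t-6(W_t-I)^2\big)\Psi_t\big\rangle .$$

Jensen's inequality gives $\Phi_0\ge3/2$. At the other end, use
$$wx-6(w-1)^2\le x+x^2/24,\qquad X_N\preceq I+E,\qquad X_N^2\preceq I+3E.$$
These give $\Phi_N\le4/3+1/12$. Hence $\Phi_0-\Phi_N\ge1/12$.

*The first term in one round.* Write
$$u=\Psi_{t-1},\quad v=Vu,\quad W=W_{t-1},\quad W'=W(I+\theta A),\quad k=\|V^*Zv\|,$$
$$\tilde u=W^{1/2}u,\quad \tilde v=V\tilde u,\quad y=X_{t-1}\tilde u,\quad q=X_t\tilde v-Vy.$$
Expand $\langle q,T_tRq\rangle$ using $V^*RV=I$ and $V^*T_tRV=T_{t-1}$. This yields the inverse-loss identity
$$
\langle\tilde u,X_{t-1}\tilde u\rangle=\langle\tilde v,X_tR\tilde v\rangle-\langle q,T_tRq\rangle. \tag{2}
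$$

By (P3), we may replace $G$ by $A+Z+Z^*$ in the first term on the right. That term becomes
$$
\langle v,W'X_tv\rangle+2\theta\operatorname{Re}\langle q,Z\tilde v\rangle+2\theta\operatorname{Re}\langle y,V^*Z\tilde v\rangle .
$$
Since $T_tR\succeq I/4$ and $\|Z\tilde v\|\le\sqrt2\|Zv\|$,
$$
2\theta\operatorname{Re}\langle q,Z\tilde v\rangle-\langle q,T_tRq\rangle\le8\theta^2\|Zv\|^2 .
$$
Also $\|y\|\le2\sqrt2$, and $\|V^*Z\tilde v\|\le\sqrt2\,k$ because $W$ acts on earlier references. Thus
$$
\langle u,WX_{t-1}u\rangle\le\langle v,W'X_tv\rangle+8\theta^2\|Zv\|^2+8\theta k. \tag{3}
$$

*The second term in one round.* Put $f=W(W-I)$, so that $\|f\|_{\rm op}\le2$. Then
$$(W'-I)^2-(W-I)^2=2\theta fA+\theta^2W^2A^2 .$$
By (P1), $\langle v,fGv\rangle=0$. By (P3), it follows that
$$\langle v,fAv\rangle=-2\operatorname{Re}\langle fu,V^*Zv\rangle\le4k .$$
Therefore
$$
\langle v,(W'-I)^2v\rangle\le\langle u,(W-I)^2u\rangle+8\theta k+4\theta^2\|Av\|^2. \tag{4}
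$$

*Summing the rounds.* For $x\in[1,2]$, the concave function $w\mapsto wx-6(w-1)^2$ peaks inside $[0,2]$. Clipping $W'$ therefore cannot lower the potential. Combining (3) and (4),
$$
\Phi_{t-1}-\Phi_t\le24\theta^2\big(\|Av\|^2+\|Zv\|^2\big)+56\theta k .
$$
Sum over $t$ and average over $j$. This gives $1/12\le N(216\epsilon^2\alpha+168\epsilon\kappa)$. ∎

### 6.2 Splittings from the three profiles

Let $S\succeq0$ be supported in the range of $\Pi$. Choose an eigenbasis of that range with eigenvalues $s_1\ge s_2\ge\cdots$, and let $g_{kl}$ be the entries of $G$ in this basis.

Let $G^\vee$ keep the entries with $k<l$ and half of the diagonal. Then $G^\vee+G^{\vee*}=\Pi G\Pi$. With $\Pi^x=\mathbf 1[S>x]$,
$$
\operatorname{Tr}(SG^{\vee*}G^\vee)\le\sum_{k,l}\min(s_k,s_l)|g_{kl}|^2=\int_0^\infty\operatorname{Tr}(\Pi^xG\Pi^xG)\,dx. \tag{5}
$$
Note also that $\int_0^\infty\operatorname{Tr}\Pi^x\,dx=\operatorname{Tr}S$.

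*Proof of Theorem 2.3.* Let $S_a$ be the marginal of $v_a$ on the new reference, so that $\sum_a\operatorname{Tr}S_a=1$. We apply Theorem 6.2 four times. All three profiles are at most one.

*The bound with $\eta$.* Take $A_{j,a}=\Pi_aG_j\Pi_a$ and $Z_j=0$. The cost is $(\eta,0)$.

*The bound with $\zeta^\flat$.* Take $A_j=0$ and $Z_{j,a}=G_j^\vee$, formed using $S_a$. By (5), the cost is $(\zeta^\flat,\sqrt{\zeta^\flat})$.

*One-way links.* Keep the last splitting. The marginal $S_{(y,x)}$ is proportional to $S'_{y,x}=J_{y,x}^*J_{y,x}/D$, and we form $G_j^\vee$ using the latter. Then $\operatorname{Tr}(S'_{y,x}G_j^\vee)=\frac12\operatorname{Tr}(S'_{y,x}G_j)$, so
$$
V^*Z_jv=\sum_yC_y^*C_yu\cdot\tfrac12\sum_x\operatorname{Tr}(S'_{y,x}G_j)=0,
$$
because $\sum_xS'_{y,x}=I/D$. The cost is $(\zeta^\flat,0)$.

*The bound with $\zeta$.* Fix $\lambda\ge1$. Put the entries with $s_k>\lambda^2s_l$ into $Z$, their mirror entries into $Z^*$, and the rest into $A$.

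An entry of $A$ has $s_l\le\lambda\sqrt{s_ks_l}$, and an entry of $Z$ has $s_l\le\lambda^{-1}\sqrt{s_ks_l}$. Moreover,
$$\sum_{k,l}\sqrt{s_ks_l}\,|g_{kl}|^2=\operatorname{Tr}(\sqrt SG\sqrt SG).$$
The cost is therefore $(\lambda\zeta,\sqrt{\zeta/\lambda})$. Choose $\lambda=(\epsilon^2\zeta)^{-1/3}$. ∎

## 7 Bounding the flat profile

Let $\mathsf S$ be Fock space and $P$ its parity operator. An operator on $\mathsf S$ is *even* if it commutes with $P$, and *odd* if it anticommutes with $P$. Let $\mathsf X$ be an ancilla, and write $\mathrm D$ for relative entropy.

### 7.1 Entropy produced by one flip

**Lemma 7.1.** Let $\omega$ be a full-rank state on $\mathsf{XS}$ whose marginal $\sigma$ on $\mathsf S$ is even. Let $\gamma$ be an odd Hermitian unitary on $\mathsf S$. Let $y=Y\otimes P$ with $Y\ne0$ Hermitian, and put
$$x=\frac{|\operatorname{Tr}(\omega y\gamma)|^2}{\operatorname{Tr}(\omega y^2)}\in[0,1].$$
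Then, reading the right side as zero at $x=0$,
$$
\mathrm D(\omega\|\gamma\omega\gamma)-\mathrm D(\sigma\|\gamma\sigma\gamma)\ge\frac{x}{4\ln(12/x)} .
$$

*Proof.* Let $\Delta(B)=\omega B\omega^{-1}$, which is positive for the Hilbert–Schmidt inner product. Define
$$h_\omega(t)=\langle\gamma\sqrt\omega,(t+\Delta)^{-1}\gamma\sqrt\omega\rangle ,$$
and define $h_\sigma$ in the same way.

We have $\mathrm D(\omega\|\gamma\omega\gamma)=-\langle\gamma\sqrt\omega,(\ln\Delta)\gamma\sqrt\omega\rangle$. By the integral formula for the logarithm, the difference in the lemma equals
$$
\int_{\mathbb R}\varphi(u)\,du,\qquad \varphi(u)=e^u\big(h_\omega(e^u)-h_\sigma(e^u)\big).
$$

For $t>0$, completing the square in the vector $B\sqrt\omega$ gives
$$
h_\omega(t)=\max_B\ \big[2\operatorname{Re}\operatorname{Tr}(\omega B^*\gamma)-t\operatorname{Tr}(\omega B^*B)-\operatorname{Tr}(\omega BB^*)\big]. \tag{6}
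$$
Restricting $B$ to $\mathsf S$ gives $h_\sigma(t)$. Hence $\varphi\ge0$ on the real line.

Now take $t=1$. The restricted maximizer $B_0$ is odd, because $\gamma$ is odd and $\sigma$ is even. Thus $y$ anticommutes with both $B_0$ and $B_0^*$. When we insert $B=B_0+zy$ into (6), the mixed terms cancel, and
$$
\varphi(0)\ge\max_{z\in\mathbb C}\big[2\operatorname{Re}\big(\bar z\operatorname{Tr}(\omega y\gamma)\big)-2|z|^2\operatorname{Tr}(\omega y^2)\big]=x/2 .
$$

It remains to turn this value into an integral, assuming $x>0$. The function $\varphi$ is analytic for $|\operatorname{Im}u|<\pi$. It has modulus at most $2$ for $|\operatorname{Im}u|\le\pi/2$, since $|t/(t+\delta)|\le1$ when $\operatorname{Re}t\ge0$ and $\delta>0$. On the real line it vanishes at infinity, so it attains a maximum $m\in[x/2,1]$.

Put $r=1/\ln(6/m)$. For $|\operatorname{Im}u|\le r$, the three-lines theorem gives
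$$|\varphi(u)|\le m(2/m)^{2r/\pi}\le2m.$$
Cauchy's estimate then gives $|\varphi'|\le2m/r$ on the real line. The graph of $\varphi$ therefore lies above a triangle of height $m$ and base $r$. Its area is $m/(2\ln(6/m))$, which increases with $m$. ∎

### 7.2 Summing over the Majoranas

**Lemma 7.2.** Let $\omega$ be any state on $\mathbb C^k\otimes\mathsf S$, and let $Y_1,\dots,Y_L$ be Hermitian matrices on $\mathbb C^k$. Put
$$x_r=\frac{[\operatorname{Tr}\omega(Y_r\otimes c_r)]^2}{\operatorname{Tr}(\omega Y_r^2)},$$
with $0/0=0$. Then $\sum_rx_r\le\Lambda_L(k)$.

*Proof.* Add a qubit to the ancilla, so that $\dim\mathsf X=2k$. Make the replacements
$$\omega\mapsto\tfrac12\big(|0\rangle\langle0|\otimes\omega+|1\rangle\langle1|\otimes P\omega P\big),\qquad Y_r\mapsto\operatorname{diag}(1,-1)\otimes Y_r .$$
They preserve every $x_r$ and make the marginal on $\mathsf S$ even. By mixing in the maximally mixed state and taking a limit, we may also assume full rank.

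Let $\gamma_r=iPc_r$. This odd Hermitian unitary anticommutes with $c_r$ and commutes with every other $c_s$. Evolve the state by
$$\dot\omega_t=\sum_r(\gamma_r\omega_t\gamma_r-\omega_t).$$
The marginal $\sigma_t$ on $\mathsf S$ stays even, and the marginal on $\mathsf X$ is constant. Each mean of $Y_r\otimes c_r$ decays as $e^{-2t}$. Hence $x_r(t)=e^{-4t}x_r\ge x_r/3$ for $t\le1/4$.

Differentiating the conditional entropy gives
$$
\frac d{dt}H(\mathsf X|\mathsf S)_{\omega_t}=\sum_r\big[\mathrm D(\omega_t\|\gamma_r\omega_t\gamma_r)-\mathrm D(\sigma_t\|\gamma_r\sigma_t\gamma_r)\big].
$$
Since $(Y_r\otimes P)\gamma_r=iY_r\otimes c_r$, Lemma 7.1 applies to the $r$-th term with $x=x_r(t)$. Terms with $Y_r=0$ are nonnegative by data processing.

The conditional entropy lies in $[-\ln2k,\ln2k]$. Integrating over $[0,1/4]$ therefore gives
$$
\sum_r\frac{x_r}{\ln(36/x_r)}\le96\ln(2k).
$$
The values $x_r\le1/L$ sum to at most one. For all the others, $\ln(36/x_r)\le\ln(36L)$. ∎

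*Proof of Theorem 2.6.* For the first inequality, let $\omega$ be maximally entangled between $\mathbb C^k$ and the range of $\Pi$. Take $Y_r=(\Pi c_r\Pi)^{\mathsf T}$. Then $x_r=\operatorname{Tr}(\Pi c_r\Pi c_r)/k$, and Lemma 7.2 applies.

For the second, Cauchy–Schwarz gives, for every state $\omega$,
$$\Big|\operatorname{Tr}\omega\sum_rY_r\otimes c_r\Big|^2\le\Big(\sum_rx_r\Big)\operatorname{Tr}\Big(\omega\sum_rY_r^2\Big).$$
Lemma 7.2 bounds the first factor. ∎

## 8 Pauli shadow tomography through a link

### 8.1 A one-way estimator

*Proof of Theorem 2.4.* The lower bounds come from Theorem 2.3.

For the upper bound, the minimax and Carathéodory theorems give a finitely supported distribution $\nu$ on projectors of rank at most $K$ with
$$
\xi_j:=\mathbb E_{\Pi\sim\nu}\frac{\operatorname{Tr}(\Pi G_j\Pi G_j)}{\operatorname{Tr}\Pi}\ge\xi\qquad\text{for every }j .
$$

The sensor draws $\Pi\sim\nu$ and applies the instrument with Kraus operators $\Pi Q/\sqrt{D\operatorname{Tr}\Pi}$, where $Q$ ranges over all Pauli strings. It sends $\Pi$ and $Q$ classically, and sends the state in the range of $\Pi$ through the link.

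Write $QG_jQ=\chi_j(Q)G_j$ and $\mu_j=\operatorname{Tr}(\rho G_j)$. The twirling identities are
$$\sum_QQ\rho Q=DI,\qquad\sum_Q\chi_j(Q)Q\rho Q=D\mu_jG_j.$$
They show that the instrument is complete. They also show that the message observable $O_j=\chi_j(Q)\Pi G_j\Pi/\xi_j$ has mean $\mu_j$ and second moment $1/\xi_j$.

Group the messages into batches of size $\lceil40/(\xi\epsilon^2)\rceil$, and let $\overline O_j$ be the average of $O_j$ over a batch. By Chebyshev's inequality, measuring $\overline O_j$ gives a value within $\epsilon/2$ of $\mu_j$ with probability at least $9/10$.

Treat each batch as one copy of a state. Apply dimension-free shadow tomography to the effects
$$\mathbf 1[\overline O_j\le x],\qquad x\in\tfrac\epsilon2\mathbb Z\cap[-2,2].$$
This uses $O(\log^2(M/\epsilon))$ batches. For each $j$, output the least $x$ whose estimate exceeds $1/2$. When all estimates are accurate, this $x$ lies in $[\mu_j-\epsilon/2,\mu_j+\epsilon]$. ∎

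The protocol works for any distribution $\nu$, with $\min_j\xi_j$ in place of $\xi$.

### 8.2 The two benchmarks

*Proof of Corollary 2.5.* For the complete family and a unit vector $\phi=\Pi\phi$, twirling gives
$$\sum_{Q\ne I}\|\Pi Q\phi\|^2=D\operatorname{Tr}\Pi-1.$$
Under the uniform prior, both $\eta(K)$ and $\zeta^\flat(K)$ therefore equal $(DK-1)/(D^2-1)$.

A Haar-random projector of rank $K$ gives this same average for each nonidentity Pauli, since these are unitarily equivalent. Hence $\xi$ has this value too. Theorems 2.3 and 2.4 prove part 1.

For part 2, the upper bound is local classical shadows [HKP20]. For the lower bound, let $n$ be large and put $t=w/n$. Let $\mathcal D$ apply each of $X,Y,Z$ with probability $t$. On pure inputs its output eigenvalues are $1-2t$ and $2t$. Hölder's inequality and multiplicativity give
$$
t^w(1-3t)^{n-w}\sum_{\operatorname{wt}Q=w}\|\Pi Q\phi\|^2
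\le\operatorname{Tr}\big[\Pi\,\mathcal D^{\otimes n}(\phi\phi^*)\big]
\le K^{1-1/q}\big((1-2t)^q+(2t)^q\big)^{n/q}.
$$

Choose $q=1+\ln w/\ln(1/(4t))$. Then $K^{1-1/q}=w^{O(1)}$ and $n(4t)^q=4$. The right side is thus at most $w^{O(1)}(1-2t)^n$. Finally,
$$\frac{(1-2t)^n}{(1-3t)^{n-w}}=O(e^w),\qquad t^w\binom nw=\Omega(e^w/\sqrt w).$$
Dividing by $M=3^w\binom nw$ gives $\eta(K)\le w^{O(1)}3^{-w}$. Apply Theorem 2.3. ∎

## 9 Majorana correlations through a link

Throughout this section, priors are uniform and $L\in\{2n,4n\}$. Implied constants depend only on the degree $d$. Set
$$
\Lambda=\min\big\{L,\ \Lambda_L(K(L+1)^d)\big\}=O(\log(Kn)\log n).
$$

### 9.1 Annihilation operators for an arbitrary subspace

Given $\Pi$ of rank at most $K$, apply all products of at most $d$ Majoranas to its range. Let $\Pi'$ project onto the span of the results, which has dimension at most $K(L+1)^d$.

Put $\tilde c_r=\Pi'c_r\Pi'$. Between two factors of $\Pi$, a product of at most $d$ Majoranas is unchanged if each $c_r$ is replaced by $\tilde c_r$.

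**Lemma 9.1.** There are operators $F_r=\Pi'F_r\Pi'$ with
$$
F_r+F_r^*=\tilde c_r,\qquad\sum_rF_r^*F_r\preceq\Lambda I,\qquad\sum_rF_rF_r^*\preceq4LI. \tag{7}
$$
Consequently, the Hermitian monomials $G_j$ of degree $d$ have decompositions
$$\Pi G_j\Pi=\sum_{m=\lceil d/2\rceil}^d\big(B_j^{(m)}+B_j^{(m)*}\big),\qquad B_j^{(m)}=\Pi B_j^{(m)}\Pi,$$
such that
$$
\Big\|\sum_jB_j^{(m)*}B_j^{(m)}\Big\|_{\rm op}=O(\Lambda^mn^{d-m}),\qquad
\Big\|\sum_jB_j^{(m)}B_j^{(m)*}\Big\|_{\rm op}=O(\Lambda^{d-m}n^m). \tag{8}
$$

*Proof.* Consider the tuples supported in $\Pi'$ with $F_r+F_r^*=\tilde c_r$ and $\|F_r\|_{\rm HS}^2\le\operatorname{Tr}\Pi'$. They form a compact convex set. The function $\operatorname{Tr}(S\sum_rF_r^*F_r)$ is convex in the tuple and linear in the state $S$.

For each state $S$ supported in $\Pi'$, the choice $F_r=c_r^\vee$ makes this function at most $\Lambda$. This follows from (5), Theorem 2.6 and the trivial bound $L$. By the minimax theorem, one tuple works for every $S$, which proves the first bound in (7). The second follows from $F_r^*=\tilde c_r-F_r$.

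Now expand $\Pi G_j\Pi$ into $2^d$ words in the letters $F_r$ and $F_r^*$. Since it is Hermitian, it equals half the sum of these terms and their adjoints. From each adjoint pair, choose a word with $m\ge d/2$ unstarred letters and place it in $B_j^{(m)}$.

Fix a pattern of stars with $m$ unstarred letters. Summing over one index at a time in (7) shows that the words $U$ of this pattern satisfy
$$\sum U^*U\preceq\Lambda^m(4L)^{d-m}I.$$
Their adjoints satisfy the same bound with $m$ and $d-m$ exchanged. There are only $2^d$ patterns, so (8) follows. ∎

### 9.2 One-way bounds

*Proof of Theorem 2.7(1).* Taking traces in (8) and dividing by $M=\Theta(n^d)$ gives
$$\zeta^\flat(K)=O\big((\Lambda/n)^{\lceil d/2\rceil}\big). \tag{9}$$
Theorem 2.3 then gives the lower bound.

For the upper bound, put $s=\lfloor b/\log_2(2n)\rfloor$, so that $d\le s\le n/4$. Choose a uniformly random set $U$ of $s$ modes. Let $\Pi$ project onto the Fock states with arbitrary occupations on $U$ and exactly $s$ particles outside $U$. Its rank is at most $(2n)^s\le K$.

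A monomial $G$ flips the occupations of a fixed set $J$ of $f\le d$ modes. Thus $\operatorname{Tr}(\Pi G\Pi G)/\operatorname{Tr}\Pi$ is the fraction of basis states in which exactly half of $J\setminus U$ is occupied.

This condition holds if $f\bmod2$ specified modes of $J$ lie in $U$, another $\lfloor f/2\rfloor$ specified modes are occupied outside $U$, and the rest are empty outside $U$. Over the choice of $U$ and the basis state, that event has probability at least
$$(s/2n)^{\lceil f/2\rceil}\,4^{-\lfloor f/2\rfloor}=\Omega\big((s/n)^{\lceil d/2\rceil}\big).$$
Majorana monomials are Pauli strings up to sign, so the protocol of Section 8.1 applies. ∎

### 9.3 Interactive bounds for degrees two and one

*Proof of Theorem 2.7(2).* Apply Lemma 9.1 to each $\Pi=\Pi_a$. For $G_{rs}=ic_rc_s$ with $r<s$, choose
$$Z_{rs}=ic_rF_s,\qquad A_{rs}=\Pi(G_{rs}-Z_{rs}-Z_{rs}^*)\Pi .$$
The factor $c_r$ in $Z_{rs}$ is left uncompressed, so it does not depend on $a$.

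Substitution gives $A_{rs}=i\Pi(\tilde c_rF_s^*+F_s^*\tilde c_r)\Pi$. This operator is Hermitian by definition, so it also equals its adjoint:
$$A_{rs}=-i\Pi(F_s\tilde c_r+\tilde c_rF_s)\Pi .$$
By (7),
$$\sum_{r<s}\|A_{rs}v\|^2\le4L\Lambda,\qquad\sum_{r<s}\|Z_{rs}v\|^2\le L\Lambda .$$

For each fixed $s$, apply (1) to the operators $c_r$. This gives
$$\sum_{r<s}\|V^*Z_{rs}v\|^2\le\sum_s\|F_sv\|^2\le\Lambda .$$
The cost is $\alpha=O(\Lambda/n)$ and $\kappa=O(\sqrt\Lambda/n)$. Theorem 6.2 gives the lower bound, and part 1 gives the upper bound. ∎

*Proof of Theorem 2.7(3).* The lower bound follows from Theorem 2.3, using (9) and $\eta\le1$.

For the upper bound, keep $L=2n$ pointer qubits. Put $g=\min\{(2L)^{-1/2},\epsilon/200\}$ and $g_0=\sqrt{1-Lg^2}$. Couple the pointers to each copy by the unitary
$$U=g_0I+ig\sum_r\sigma^z_r\otimes c_r ,$$
and then measure the copy in the Fock basis. The Kraus operator $\langle x|U$ involves only $|x\rangle$ and its $n$ neighbours. The link rank is therefore at most $n+1\le K$.

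Start the pointers in $|+\rangle^{\otimes L}$, process $m$ copies, and ignore the outcomes. Fix $r$ and condition on the $\sigma^z$-values $z_s$ of the other pointers. Put
$$h=\sum_{s\ne r}z_sc_s,\qquad U_\pm=g_0I+igh\pm igc_r.$$
Each copy multiplies the off-diagonal entry of pointer $r$ by
$$
\lambda_z=\operatorname{Tr}(\rho U_-^*U_+)=1-2g^2+2igg_0\mu_r+2g^2\operatorname{Tr}(\rho hc_r).
$$

The observables $ic_sc_r$ with $s\ne r$ anticommute, so their squared means sum to at most one. Hence $\mathbb E_z|\operatorname{Tr}(\rho hc_r)|\le1$. Since $|\lambda_z|\le1$,
$$\big|\mathbb E_z\lambda_z^m-e^{im\vartheta_r}\big|\le6mg^2,\qquad\vartheta_r=2gg_0\mu_r .$$

Use $m=1,2,4,\dots$ up to the first value that is at least $1/(g\epsilon)$. The displayed error is always at most $12g/\epsilon\le0.06$.

For each $m$, repeat the experiment $O(\log(n/\epsilon))$ times, measuring all pointers in $\sigma^x$ or all in $\sigma^y$. By Hoeffding's inequality, with probability at least $2/3$ this determines every $m\vartheta_r$ modulo $2\pi$ to within $0.2$.

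There is no ambiguity at $m=1$, and each estimate resolves the ambiguity in the next. The last one gives $\mu_r$ to within $0.2/(2mgg_0)\le\epsilon$. The total number of copies is $O(\log(n/\epsilon)/(g\epsilon))$. ∎

### 9.4 Cross correlations

*Proof of Theorem 2.8.* For the upper bounds in parts 1 and 2, use an independent projector from Section 9.2 on each system, with $d=2$ and $b/2$ qubits. Every $\xi_j$ is then $\widetilde\Omega(b^2/n^2)$. The instrument of Section 8.1 factors across the two systems, so two laboratories can implement it. The upper bound in part 3 is the memoryless matching estimator [BBO20, TS26a].

*Two laboratories.* Apply Lemma 9.1 with $d=2$ to each factor of $\Pi_a$. On the first system it gives
$$\Pi G_e\Pi=H_e+B_e+B_e^*,\qquad H_e=B_e^{(1)}+B_e^{(1)*},\qquad B_e=B_e^{(2)}.$$
By (8), in operator norm,
$$\sum_eH_e^2=O(\Lambda n),\qquad\sum_eB_e^*B_e=O(\Lambda^2),\qquad\sum_eB_eB_e^*=O(n^2).$$

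Use primes for the second system, and choose
$$
\begin{aligned}
Z_{ef}&=G_e\otimes B'_f+B_e\otimes G'_f-B_e\otimes B'_f,\\
A_{ef}&=H_e\otimes H'_f-B_e^*\otimes B'_f-B_e\otimes B_f'^*.
\end{aligned}
$$
Expanding $(H_e+B_e+B_e^*)\otimes(H'_f+B'_f+B_f'^*)$ shows that this is a splitting.

For each of the six terms $O_{ef}$ above, the sum $\sum_{e,f}O_{ef}^*O_{ef}$ is a tensor product of norm $O(\Lambda^2n^2)$. Hence $\alpha=O(\Lambda^2/n^2)$.

Next, (1) gives
$$\sum_{e,f}\|V^*(G_e\otimes B'_f)v\|^2\le\sum_f\|B'_fv\|^2=O(\Lambda^2).$$
The second term of $Z_{ef}$ is symmetric to this one. The third contributes at most $\sum_{e,f}\|(B_e\otimes B'_f)v\|^2=O(\Lambda^4)$. Thus $\kappa=O(\Lambda^2/n^2)$, and Theorem 6.2 proves part 1.

*One sensor.* Multiply the Majoranas of the second system by the parity of the first. The cross correlations then become $\Theta(n^4)$ distinct monomials of degree four in $4n$ Majoranas. Estimate (9) still holds and gives the one-way lower bound.

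For interactive links, take $A_j=B_j^{(2)}+B_j^{(2)*}$ and $Z_j=B_j^{(3)}+B_j^{(4)}$. By (8), the cost is $\alpha=O(\Lambda^2/n^2)$ and $\kappa=O((\Lambda/n)^{3/2})$. This proves part 2.

Finally, we bound $\eta$. For $m=2$, use both estimates in (8). For $m\ge3$, both $\|B_j^{(m)}\phi\|$ and $\|B_j^{(m)*}\phi\|$ are at most $\|B_j^{(m)}\|_{\rm HS}$, and these squared norms sum to $O(K\Lambda^3n)$. Therefore
$$\eta(K)=O\big(\Lambda^2/n^2+K\Lambda^3/n^3\big).$$
For $K\le n$ this is $\widetilde O(n^{-2})$, and Theorem 2.3 proves part 3. ∎

## 10 Discussion

For the complete Pauli family, and for quadratic and two-laboratory Majorana correlations at constant accuracy, a simple strategy is optimal up to logarithms. The sensor compresses each copy onto a subspace and sends it. Linear Majoranas behave differently, since interaction gives them the largest saving that any Pauli family allows.

Our bounds do not match in three cases.

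- If one interactive sensor holds both systems and $K$ is a large polynomial in $n$, we place the constant-accuracy cost of cross correlations only between $n^{3/2}$ and $n^2$, up to logarithms.
- The interactive cost at small $\epsilon$ is open for quadratic observables and for two-laboratory cross correlations.
- The protocol for linear Majoranas has link rank $n+1$, but we do not give an implementation that exchanges $O(\log n)$ qubits. Every other upper bound here uses an ordinary one-way quantum channel.

We also do not know whether the factor $\log L$ in Theorem 2.6 is necessary, and we make no claim about decoding time.

## 11 Conclusion

The lower bounds proved for a small persistent register hold, up to logarithms, when only the link to each copy is small. With one-way links, the flat source profile gives the copy complexity of every Pauli family. For fermions, an isoperimetric inequality evaluates that profile and yields matching bounds against interactive receivers with unlimited quantum memory.
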